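# A COUNTING PROOF OF VOTAW'S THEOREM ON STATISTICAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** An assigner who knows the constants of his problem only through estimates may act as though the estimates were exact, or he may ignore them and choose at random. Votaw [7] proved that the first course is stochastically at least as good as the second when the errors have a completely symmetric, continuous distribution. He also proved that it is strictly better when, in addition, every non-degenerate interval has positive probability and the assignments are not all of equal value. We shall obtain both statements from a single count, without using continuity.

The principal example is the personnel assignment problem. There are $n \ge 2$ persons and $n$ jobs, and person $i$ produces $c_{ij}$ on job $j$. For any real $n\times n$ matrix $a$ and any permutation $\pi$ of $(1,\dots,n)$, write

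$$a(\pi)=a_{1,\pi(1)}+\cdots+a_{n,\pi(n)}. \tag{1}$$

The problem is to maximize the "permutation sum" $c(\pi)$. A second example, the transportation problem with unit supplies and demands, leads to minimizing $c(\pi)$, and is covered by a change of sign.

The only earlier proof of the theorem known to us is that in [7]. It expresses the performance of each method as the probability of a region in the $n^2$-dimensional space of errors, a step that needs ties to be negligible, and shows that one region contains the other. For strictness it constructs a box between the regions. The box is fitted to a chosen permutation and to the smallest gap between the values of $c(\pi)$, and is then checked against each region in turn.

The proof below dispenses with the regions, the exclusion of ties, and the construction of the box. We fix the error matrix and count the rearrangements of its columns that lead to a poor assignment. This count never exceeds the number of poor assignments, and it is zero when the errors are small.

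Two ideas are borrowed, although no result is assumed. Comparing the selected permutation with one that maximizes the errors alone is the idea behind Votaw's inclusion of regions. Summing an indicator over a group and then taking expectations is the standard way of finding the level of a permutation test (see Hoeffding [4], and also [3]).

Neighboring questions are treated in [1], which constructs rules that dominate uniform selection in expectation, and in [5] and [6], which study the effect of noise on threshold selection. In the theory of quantal response, exchangeable disturbances are known to order the choice probabilities as the payoffs are ordered (see [2]). That fact does not apply directly here, because for $n\ge3$ the permutation sums of exchangeable errors need not be exchangeable.

Section 2 describes the model, Section 3 contains the proof, and Section 4 carries it over to arrays of higher dimension.

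**2. The Statistical Assignment Problem.** The matrix $c$ is fixed but unknown to the assigner, who observes $W=c+Y$, where $Y$ is a random matrix of errors. Let $s_1<\cdots<s_d$ be the distinct values of $c(\pi)$. We use the terminology of [7].

Under "purely random programming" each permutation is selected with probability $1/n!$. The true value of the selection then has distribution function

$$F(s)=\frac{\#\{\pi : c(\pi)\le s\}}{n!}. \tag{2}$$

Under "programming by estimation" the assigner selects $J(W)$, where $J$ is any measurable rule such that $J(w)$ maximizes $w(\pi)$. Ties may be broken in any way and may have positive probability. The true value obtained when the error matrix is $y$, and the resulting distribution function, are

$$z(y)=c\bigl(J(c+y)\bigr),\qquad G(s)=\Pr\{z(Y)\le s\}. \tag{3}$$

For a permutation $g$, let $y^g$ be the matrix with entries $y_{i,g(j)}$, that is, $y$ with its columns rearranged. Writing $g\pi$ for the composition $i\mapsto g(\pi(i))$, we have from (1) that

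$$y^g(\pi)=y(g\pi). \tag{4}$$

**3. Comparison of the Two Methods of Programming.** Complete symmetry of the distribution of $Y$ means invariance under all rearrangements of its $n^2$ entries, and so implies the first hypothesis below. If every non-degenerate interval has positive probability, the second hypothesis holds. The following statement therefore contains both parts of the theorem of [7].

THEOREM: *Suppose that $Y^g$ has the same distribution as $Y$ for every permutation $g$. Then*

$$G(s)\le F(s)\qquad(-\infty<s<\infty). \tag{5}$$

*Suppose also that $Y$ falls with positive probability in each open cube centered at the origin, and that $d>1$. Then*

$$G(s)<F(s)\qquad(s_1\le s<s_d). \tag{6}$$

PROOF: The selected permutation maximizes $c(\pi)+y(\pi)$, so for every $y$ and $\pi$

$$z(y)+\max_\sigma y(\sigma)\ \ge\ c(\pi)+y(\pi). \tag{7}$$

Fix $s$, and let $N(y)$ be the number of permutations $g$ for which $z(y^g)\le s$. Since each $Y^g$ is distributed as $Y$, we have $E\,N(Y)=n!\,G(s)$.

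Given $y$, let $m$ be any permutation maximizing $y(\pi)$. By (4), $g^{-1}m$ maximizes $y^g(\pi)$. Hence (7), applied to $y^g$ and $g^{-1}m$, gives

$$z(y^g)\ge c(g^{-1}m).$$

As $g$ runs once through the permutations, so does $g^{-1}m$. Thus $N(y)\le n!\,F(s)$ for every $y$, and taking expectations proves (5).

Now let $s_1\le s<s_d$. If every $|y_{ij}|<(s_d-s)/(2n)$, any two permutation sums of $y^g$ differ by less than $s_d-s$. Then (7), with $c(\pi)=s_d$, gives $z(y^g)>s$ for every $g$. Thus $N(y)=0<n!\,F(s)$ on a cube of positive probability, and the inequality between the expectations is strict. This proves (6). ∎

The rest of this section consists of remarks that the proof does not need.

The same count bounds the size of the improvement. Let $D(y)$ be the difference between the largest and smallest permutation sums of $y$. By (4), $D(y^g)=D(y)$, so the last paragraph of the proof shows that $N(y)=0$ whenever $D(y)<s_d-s$. Under the first hypothesis alone we therefore have

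$$G(s)\le F(s)\,\Pr\{D(Y)\ge s_d-s\}. \tag{8}$$

The right side does not involve $J$. Consequently (8), and with it the theorem, remains true when ties are broken by an auxiliary random variable independent of $Y$, as one sees by conditioning on that variable.

When the $Y_{ij}$ are independent and identically distributed, (8) gives the strict inequality (6) whatever their common distribution may be. Indeed, for $s_1\le s<s_d$, some open interval of length $(s_d-s)/n$ has positive probability under that distribution. With positive probability all $n^2$ errors fall in this interval, and then $D(Y)<s_d-s$. Bounded errors and discrete errors are thus included.

Allowing ties also settles a question of interpretation. For $s_1\le s<s_d$, formula (9) of [7] identifies $F(s)$ with the probability that

$$\max_{c(\pi)\le s}Y(\pi)>\max_{c(\pi)>s}Y(\pi).$$

This is correct for completely symmetric errors having a density, but continuity of the distribution function is not enough. For example, with probability $1/2$ let the errors be independent standard normal variables, and otherwise let them all equal a single standard normal variable. The distribution function is completely symmetric and continuous, and every non-degenerate interval has positive probability, yet the displayed event has probability $F(s)/2$. Our proof shows that Votaw's theorem holds under either reading of the word "continuous."

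**4. Extension to the Generalized Assignment Problem.** Section 4 of [7] states that the theorem extends to $B$-dimensional arrays with $n$ layers in each direction, where $B\ge2$. An assignment is now a set of $n$ cells meeting every layer once. It is specified by a unique $(B-1)$-tuple of permutations $\pi=(\pi_2,\dots,\pi_B)$, and these tuples form a group of order $(n!)^{B-1}$ under componentwise composition. For an array $a$ and tuples $\pi$ and $g$, put

$$a(\pi)=\sum_{i=1}^n a_{i,\pi_2(i),\dots,\pi_B(i)},\qquad (a^g)_{i_1,i_2,\dots,i_B}=a_{i_1,g_2(i_2),\dots,g_B(i_B)}. \tag{9}$$

Identity (4) still holds, and each sum still has $n$ terms. Hence the theorem and its proof apply word for word, with tuples in place of permutations and $(n!)^{B-1}$ in place of $n!$. In particular, (5) holds for completely symmetric errors, and (6) holds if also $d>1$ and every non-degenerate interval has positive probability.

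## REFERENCES

[1] A. Bhaskara, A. Cutkosky, R. Kumar, and M. Purohit, "Adaptive weighted averaging," arXiv:2606.12763, 2026.

[2] J. K. Goeree, C. A. Holt, and T. R. Palfrey, "Regular quantal response equilibrium," *Experimental Economics*, Vol. 8 (2005), pp. 347–367.

[3] J. Hemerik and J. Goeman, "Exact testing with random permutations," *TEST*, Vol. 27 (2018), pp. 811–825.

[4] W. Hoeffding, "The large-sample power of tests based on permutations of observations," *Ann. Math. Stat.*, Vol. 23 (1952), pp. 169–192.

[5] D. Lagziel and E. Lehrer, "Screening dominance: a comparison of noisy signals," *American Economic Journal: Microeconomics*, Vol. 14, No. 4 (2022), pp. 1–24.

[6] Y. Lu and J. Smits, "Decision noise in threshold selection," arXiv:2610.11089, 2026.

[7] D. F. Votaw, Jr., "Statistical programming," *Ann. Math. Stat.*, Vol. 31 (1960), pp. 1077–1083.
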